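# Stable Action Potentials Without Gating Variables in a Passive Nonreciprocal Membrane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galinsky and Frank have proposed that the action potential solves the charge continuity equation in a cylindrical membrane whose conductivity tensor is an instantaneous function of the potential. We study axisymmetric solutions of this equation when the membrane is passive, meaning that Joule heating is positive at every voltage. For every membrane thickness we construct a smooth passive conductivity with an exponentially stable resting state and an exponentially stable solitary traveling pulse. The construction works between perfectly conducting fluids. It also works around an axoplasm of finite conductivity, where the transmembrane voltage itself spikes by more than one eighth of its resting value.

The constructed conductivity is strongly nonreciprocal, and we do not claim that it describes a lipid bilayer. Between perfect conductors, nonreciprocity is necessary. If the conductivity is passive and symmetric, and the ratio of the membrane radii is below $e^{2\pi}$, then every finite energy disturbance decays exponentially, whatever its size.

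## I. Introduction

In the theory of Hodgkin and Huxley [1], a nerve impulse is produced by gating variables that follow the voltage with a delay. The classical proofs that nerve pulses exist [2] and are stable [3] rely on such variables. Galinsky and Frank [4], building on their theory of cortical waves [5], have argued that the impulse could arise without them. They resolve the membrane as a shell of finite thickness and give it a voltage dependent, asymmetric conductivity tensor. They obtain a dispersion relation and an amplitude equation with spiking solutions. They do not construct a pulse of the field equation or study its stability.

This leaves the central question open. An action potential coexists with a stable resting state, and it recovers its height and speed after a disturbance [6]. Linear waves do not have this property. Neither do the conservative solitons of mechanical nerve models [7], which come in continuous families. Moreover, a medium that dissipates at every point and has no memory offers no obvious source of gain or of recovery.

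We show that such a medium can fire. Theorem 2 gives a passive conductivity for which the field equation of [4] has a stable resting state and a stable traveling pulse, both with respect to axisymmetric perturbations. Theorem 1 gives the obstruction. With the boundary conditions of [4] and a radius ratio below $e^{2\pi}\approx535$, no passive symmetric conductivity can fire. To our knowledge these are the first rigorous existence and nonexistence results for pulses in this model.

Several ideas in the proofs come from elsewhere. The determinant inequality behind Theorem 1 is a weighted relative of Korn's identity. The lossless waves behind Theorem 2 are analogous to solitary Rossby waves [8]. Selection of a soliton by an energy balance [9], and the shelf that trails it [10], are familiar for perturbed Korteweg–de Vries (KdV) equations. We use the weighted spaces and the KdV spectral theorem of Pego and Weinstein [11], transferred through a long wave limit as in [12, 13]. For their use with weak dissipation over an unstable background, see [14]. Gain from a static bias acting on a nonlinear material was proposed in optics in [15]. The new ingredient is a way to obtain a prescribed nonlinear gain from a pointwise dissipative conductivity, leaving the linearization at rest unchanged.

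## II. Theory

We first state the model and prove the obstruction. We then consider a conductivity with a large antisymmetric part and a small Ohmic part. Without the Ohmic part the membrane carries a family of solitons. We show that the Ohmic part selects a stable pulse from this family whenever a scalar balance function crosses zero with negative slope. Finally we construct a conductivity for which it does.

### A. The charge continuity equation

The membrane occupies $\Omega=J\times\mathbb R$, where $r\in J=(1,R)$ and $z\in\mathbb R$. The potential $\phi(r,z,t)$ is axisymmetric, is measured in units of the resting voltage, and satisfies

$$\partial_t\nabla^2\phi+\nabla\cdot\big(\Sigma(\phi)\nabla\phi\big)=0,\qquad \Sigma=\begin{pmatrix}\Sigma_{rr}&\Sigma_{rz}\\ \Sigma_{zr}&\Sigma_{zz}\end{pmatrix}.\tag{1}$$

The differential operators are the cylindrical ones, and $\Sigma$ is the conductivity divided by the permittivity. Unmarked integrals are over $\Omega$ with measure $dr\,dz$.

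### B. The conductivity tensor

We call $\Sigma$ *passive* if it is smooth and bounded, and $\xi\cdot\Sigma(s)\xi\ge\sigma_0|\xi|^2$ for all $s,\xi$ and some $\sigma_0>0$. We call it *reciprocal* if it is symmetric. The resting state $\phi_0(r)$ has $\phi_0(1)=0$ and $\phi_0(R)=1$, with $\int_0^{\phi_0(r)}\Sigma_{rr}\,ds$ proportional to $\ln r$. We write $u=\phi-\phi_0$.

The affine tensor of [4] has a nonzero nilpotent slope, whose symmetric part is indefinite. It is therefore dissipative only on a bounded range of voltages. Theorem 1 below uses its hypotheses only on an interval containing the values of the solution.

### C. Axon model

The exterior fluid is a perfect conductor, so $u=0$ at $r=R$. We consider two models of the interior.

In the **clamped model**, which is that of [4], also $u=0$ at $r=1$. A pulse is then a wave of potential inside the membrane.

In the **open model**, the axoplasm $r<1$ is an isotropic Ohmic fluid without space charge. It has scaled conductivity $\Sigma^i$ and permittivity $\varepsilon_i$ relative to the membrane. The potential is harmonic there, vanishes there at rest, and is continuous at $r=1$. The total current jumps by the constant pump current that maintains rest:

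$$\big[\phi_{rt}+(\Sigma\nabla\phi)\cdot e_r\big]_{r=1^+}-\varepsilon_i\big[\phi_{rt}+\Sigma^i\phi_r\big]_{r=1^-}=\Sigma_{rr}(0)\,\phi_0'(1).\tag{2}$$

Here $u(1,z,t)$ is the transmembrane depolarization.

### D. Membranes that cannot fire

Put $\ell=(\ln R)/\pi$.

**Theorem 1.** *In the clamped model, let $\Sigma$ be passive and satisfy one of the following conditions at all voltages.*

*(a) $\Sigma_{zr}=\theta(\Sigma_{rz}+\Sigma_{zr})$ for a constant $\theta$ with $|\theta|\ell<1$.*

*(b) $(\Sigma_{rz}+\Sigma_{zr})^2/\vartheta_1+\ell^2\Sigma_{zr}^2/\vartheta_2\le4\Sigma_{rr}\Sigma_{zz}$ for positive constants with $\vartheta=\vartheta_1+\vartheta_2<1$.*

*Then there are $C,\omega>0$ such that every weak solution with $u\in C^1([0,\infty);H^1_0(\Omega))$ satisfies*
$$\|u(t)\|_{L^2}\le Ce^{-\omega t}\|u(0)\|_{L^2}.$$

Condition (a) with $\theta=1/2$ covers all reciprocal laws when $R<e^{2\pi}$. Condition (b) holds for any fixed passive law once the membrane is thin enough.

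*Proof.* Define
$$K=\int_{\phi_0}^{\phi}\Sigma(s)\,ds,\qquad P=u_t+K_{rr},\qquad Q=u_t+K_{zz},\qquad S=K_{rz}+K_{zr}.$$
After a Fourier transform in $z$, equation (1) reads

$$P_{rr}+P_r/r+ikS_r+ik(S-K_{zr})/r=k^2Q,\tag{3}$$

with $P=0$ at both ends of $J$. Testing against $n\bar P$, for a smooth weight $n(r)>0$, gives

$$\begin{aligned}k^2\operatorname{Re}\int_J nQ\bar P={}&-\int_J n|P_r|^2+\frac12\int_J\Big(n'-\frac nr\Big)'|P|^2\\&-\operatorname{Re}\,ik\int_J n\Big[S\bar P_r+\Big(\frac{n'}n-\frac1r\Big)S\bar P+\frac{K_{zr}\bar P}{r}\Big].\end{aligned}\tag{4}$$

In case (a), take $n=r^{1-\theta}/\cos\big(\theta\ln(r/\sqrt R)\big)$, which is positive on $[1,R]$. The function $g=rn'/n-1$ satisfies $rg'=(g+\theta)^2+\theta^2$. With $\zeta=(g+\theta)/r$, the bracket in (4) equals $S(\bar P_r+\zeta\bar P)$. The last term of (4) is thus at most
$$\frac{k^2}4\int_Jn|S|^2+\int_Jn|P_r+\zeta P|^2.$$
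Expand the square and integrate by parts. The terms in $|P_r|^2$ cancel, and the coefficient of $|P|^2$ is
$$\frac12\Big(n'-\frac nr\Big)'+n\zeta^2-(n\zeta)'=\frac{n}{2r^2}\big[(g+\theta)^2+\theta^2-rg'\big]=0.$$
Dividing by $k^2$ and using Plancherel's theorem, we obtain $\int n(PQ-S^2/4)\le0$. If $K^s$ denotes the symmetric part of $K$, this says

$$\int n\det(u_tI+K^s)=\int n\,\big(u_t^2+u_t\operatorname{tr}K+\det K^s\big)\le0.\tag{5}$$

Since $K/u$ is an average of values of $\Sigma$, we have $\det K^s\ge\sigma_0^2u^2$. The functional
$$\mathcal V=\int n\int_0^{u}\!\int_0^{v}\operatorname{tr}\Sigma(\phi_0+s)\,ds\,dv$$
is comparable to $\|u\|_{L^2}^2$, and $\dot{\mathcal V}=\int nu_t\operatorname{tr}K$. Hence $\dot{\mathcal V}\le-2\omega\mathcal V$ for some $\omega>0$.

In case (b), take $n=r$. Wirtinger's inequality in the variable $\ln r$ gives $\int_Jr|P/r|^2\le\ell^2\int_Jr|P_r|^2$. By Young's inequality, the right side of (4) is at most
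$$\frac{\vartheta k^2}{4}\int_Jr\Big(\frac{|S|^2}{\vartheta_1}+\frac{\ell^2|K_{zr}|^2}{\vartheta_2}\Big).$$
Among matrices with positive diagonal, (b) defines a convex cone, so it also holds for $K/u$. We obtain the inequality in (5) with $\det K^s$ replaced by $(1-\vartheta)K_{rr}K_{zz}$, and conclude as before. ∎

*Remark.* For membranes symmetric under $z\mapsto-z$, the obstruction survives when the axoplasm is treated as an ordinary cable. Such membranes have diagonal $\Sigma$. The inner boundary condition becomes $P_r=-\sigma V_{zz}$, where $V=u|_{r=1}$ and $\sigma>0$. For smooth localized solutions, testing (3) against $r\bar P$ gives $\int rPQ+\sigma\int_{\mathbb R}VP|_{r=1}\,dz\le0$. Therefore $\mathcal V+\frac\sigma2\int_{\mathbb R}V^2dz$ decays exponentially for every passive diagonal law.

### E. A membrane that fires

Let $X=H^1(\mathbb R;H^1(J))$. This Hilbert space is an algebra of continuous functions that vanish as $|z|\to\infty$. If $f(r,u)$ is smooth and $f(r,0)=0$, then $u\mapsto f(\cdot,u)$ is smooth on $X$.

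**Theorem 2.** *Let $R>1$. Take either the clamped model, or the open model with any $\varepsilon_i,\Sigma^i>0$. There exist a passive law $\Sigma$, a speed $c>0$, a profile $u_*\in X$, and constants $C,\delta,\omega>0$ with the following properties.*

*(i) $\phi_0(r)+u_*(r,z-ct)$ is a solution, and $\max u_*>1/8$. In the open model, $\max_zu_*(1,z)>1/8$. On each line $r=\text{const}$ where $u_*$ takes positive values, it also takes negative values.*

*(ii) If $\|u(0)\|_X<\delta$, then $\|u(t)\|_X\le Ce^{-\omega t}\|u(0)\|_X$ for all $t\ge0$.*

*(iii) If $\|u(0)-u_*\|_X<\delta$, then for some $z_0$ and all $t\ge0$,*
$$\|u(t)-u_*(\cdot,\cdot-ct-z_0)\|_X\le Ce^{-\omega t}\|u(0)-u_*\|_X.$$

*In (ii) and (iii) the data are axisymmetric and vanish on the clamped faces.*

The proof occupies the rest of Section II. We take

$$\Sigma=\begin{pmatrix}\epsilon a(\phi)&-h(\phi)\\ h(\phi)&\epsilon a(\phi)\end{pmatrix},\qquad a=A',\quad h=H',\tag{6}$$

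with $a,h$ smooth and bounded and $\inf a>0$. This law is passive for every $\epsilon>0$. The Hall coefficient $h$ enters (1) only through the curvature of the shell:
$$\nabla^2\big(\phi_t+\epsilon A(\phi)\big)=r^{-1}\partial_zH(\phi).$$
Write $\tilde A(u)=A(\phi_0+u)-A(\phi_0)$, and likewise $\tilde H(u)$. In the clamped model we obtain

$$u_t+\partial_z\mathcal G\tilde H(u)+\epsilon\tilde A(u)=0,\tag{7}$$

where $\mathcal G$ is the Dirichlet inverse of $-\partial_rr\partial_r-r\partial_z^2$.

The open model has the same form. Our law will have $h=0$ and $a$ constant on $(-\infty,1/4]$, and our solutions will satisfy $|u|<1/4$. Suppose $\Sigma^i=\epsilon a(0)$, which can be arranged at the end by multiplying $\Sigma$ by a constant and rescaling time. Then $u_t+\epsilon\tilde A(u)$ is continued inside the axon by the harmonic function $u_t+\Sigma^iu$, and (2) is its transmission condition. So (7) holds with $\mathcal G$ the restriction to $J$ of the inverse of $-\partial_r\varepsilon r\partial_r-\varepsilon r\partial_z^2$ on the solid cylinder. Here $\varepsilon=\varepsilon_i$ for $r<1$ and $\varepsilon=1$ for $r>1$.

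We treat both cases together. Replacing $\partial_z$ by $\mu$, the symbol of $\mathcal G$ is

$$\mathcal G_\mu f=\sum_{j\ge1}\frac{\psi_j\int_J\psi_jf\,dr}{\kappa_j^2-\mu^2},\tag{8}$$

where $\psi_j$ are the normalized radial modes and $0<\kappa_1<\kappa_2<\cdots$. For $0\le\alpha\le\kappa_1/2$, the kernel of $\mathcal G_\alpha$ is bounded and positive. For $\mu=ik-\alpha$, formula (8) and duality give

$$\|\mathcal G_\mu\|_{L^2\to L^2}\le\frac{C}{1+k^2},\qquad\|\mathcal G_\mu\|_{L^2\to H^1}+\|\mathcal G_\mu\|_{L^1\to L^2}\le\frac C{1+|k|}.\tag{9}$$

We will also use the elementary inequalities

$$\operatorname{Re}\frac{-\mu}{\kappa_j^2-\mu^2}\le\frac{\alpha}{\kappa_j^2+k^2-\alpha^2},\qquad\operatorname{Re}\frac1{\kappa_j^2-\mu^2}\le\frac1{\kappa_j^2-\alpha^2}.\tag{10}$$

By (9), equation (7) is a smooth ordinary differential equation in $X$. On a clamped face it reduces to $u_t=-\epsilon\tilde A(u)$. Zero boundary values are therefore preserved, and every traveling wave in $X$ has them.

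We record a compactness fact.

**(K)** Let a Fourier multiplier have a norm continuous symbol with compact values on $H^1(J)$, tending to zero in norm as $|k|\to\infty$. Then its product, in either order, with multiplication by $q\in X$ is compact on $X$. The analogous statement holds on $L^2$.

To see this, approximate the symbol and $q$ by finite sums of compactly supported tensor products. The fact applies to $\mathcal G$ and to $\partial_z\mathcal G$. Indeed, $k\mathcal G_{ik}\to0$ strongly from $L^2(J)$ to $H^1(J)$ by (8), and hence in norm on the compactly embedded space $H^1(J)$.

### F. Linear wave analysis

Let $\bar a=a(\phi_0)$ and $\bar h=h(\phi_0)$. Let $L^2_\alpha$ have the norm $\|e^{\alpha z}v\|_{L^2}$. Assume, for some $\alpha\in(0,\kappa_1/2]$, that

$$\bar h\ge0,\qquad c>\|\bar h^{1/2}\mathcal G_\alpha\bar h^{1/2}\|_{L^2(J)\to L^2(J)}.\tag{11}$$

In the frame moving at speed $c$, the linearization at rest is $\mathcal L^\infty=\partial_zT-\epsilon\bar a$, where $T=c-\mathcal G\bar h$. Put $\mathcal R_\lambda=(\lambda-\mathcal L^\infty)^{-1}$ and $\mathcal D_\lambda=\mathcal R_\lambda(\lambda+\epsilon\bar a)$. Then

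$$-\mathcal R_\lambda\partial_z=(1-\mathcal D_\lambda)T^{-1}.\tag{12}$$

Let $X_1\subset X$ have the norm $\|g\|_X+\sup_k\|\hat g(k)\|_{H^1(J)}$. Multiplication is bounded from $X\times X$ to $X_1$.

**Lemma 3.** *Assume (11), with $\phi_0$ smooth and $\epsilon>0$.*

*(a) $T^{-1}$ and $\mathcal R_\lambda$ are bounded on $X$, $L^2$ and $L^2_\alpha$, uniformly for $\operatorname{Re}\lambda\ge0$. Their actions agree on intersections of these spaces.*

*(b) For real $\lambda\ge0$ and $d=\lambda+\epsilon\to0$, the operators $\mathcal D_\lambda$ and $\epsilon\mathcal R_\lambda$ are uniformly bounded on $X$ and tend to zero strongly. Their norms from $X_1$ to $X$ are $O(\sqrt d)$.*

*Proof.* For $-\alpha\le\operatorname{Re}\mu\le0$, consider
$$(\lambda-c\mu+\epsilon\bar a)v+\mu\mathcal G_\mu\bar hv=g.$$
Pair this with $\bar hv$ and take real parts. By (10) and (11),
$$\|\bar h^{1/2}v\|_{L^2}\le C\|g\|_{L^2}/(\operatorname{Re}\lambda+\epsilon).$$
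The formula

$$v=(\lambda-c\mu+\epsilon\bar a)^{-1}(g-\mu\mathcal G_\mu\bar hv)\tag{13}$$

and (9) then bound $v$ by $g$, in $L^2(J)$ and in $H^1(J)$. The Fredholm alternative gives solvability. The same argument, with the second inequality in (10), applies to $T$. The inverse symbols are bounded and analytic in the strip, so a contour shift gives the agreement in (a).

For (b), let $\mu=ik$. The first factor in (13) has $C^1(\bar J)$ norm at most $C/(d+|k|)$. So the symbol of $\mathcal R_\lambda$ has norm at most $C/d$ on $H^1(J)$. When $|k|/d$ is large, a Neumann series about $-ikT$ gives the bound $C/|k|$. The symbols in (b) are therefore bounded by $Cd/(d+|k|)$. This tends to zero for $k\ne0$ and has $L^2$ norm $O(\sqrt d)$. ∎

**Lemma 4.** *Let $B_1,B_2$ be bounded on $L^2$ and on $L^2_\alpha$, with agreeing actions, and let $q_1,q_2\in X$. If $v\in L^2$ and $v-B_1q_1v-B_2q_2v\in L^2_\alpha$, then $v\in L^2_\alpha$.*

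*Proof.* The functions $q_j1_{z<N}v$ belong to $L^2_\alpha$. For large $N$, the operator $1-\sum_jB_jq_j1_{z>N}$ is inverted by the same Neumann series on $L^2$ and on $L^2\cap L^2_\alpha$. ∎

### G. Non-linear wave analysis

For $\epsilon=0$, equation (7) involves only $\phi_0$ and $H$. In this subsection $\phi_0:J\to[0,1]$ may be any measurable function. A *soliton* is a nonzero $U\in X$, even in $z$, with

$$cU=\mathcal G\tilde H(U).\tag{14}$$

By (9), $U_z\in X$. Define $E(u)=\int\!\int_0^u\tilde H(s)\,ds$ and $h_U=h(\phi_0+U)$. We call the soliton *regular* if the following hold.

**(S1)** The operator $c-\mathcal Gh_U$ is invertible on the even functions in $X$. On the odd functions it is Fredholm of index zero, with kernel spanned by $U_z$. In particular, $U$ lies on a $C^1$ branch $U_c$.

**(S2)** $dE(U_c)/dc>0$.

**(S3)** For some $\alpha,\rho>0$, condition (11) holds, and $\mathcal L_0=\partial_z(c-\mathcal Gh_U)$ has a uniformly bounded resolvent in $L^2_\alpha$ on
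$$\Gamma_\rho=\{|\lambda|=\rho\}\cup\{\operatorname{Re}\lambda\ge0,\ |\lambda|\ge\rho\}.$$
Its spectral projection for the disc $|\lambda|<\rho$ has rank two.

**Lemma 5.** *A branch of regular solitons over a compact interval of speeds persists under changes of $\phi_0$ small in $L^2(J)$ and of $H$ small in $C^4$, provided $\bar h\ge0$ is kept. The new branch is regular and $C^1$ close to the old one.*

*Proof.* For each $s$, the map $u\mapsto H(s+u)-H(s)$ acts on $H^1(\mathbb R)$, smoothly in $(s,u)$. Also $X\subset L^\infty(J;H^1(\mathbb R))$. Hence $\tilde H:X\to H^1(\mathbb R;L^2(J))$ changes little in $C^1$ on bounded sets. By (9), so does $\mathcal G\tilde H:X\to X$.

The implicit function theorem gives the branch, and (S2) follows by continuity. The kernel in (S1) cannot grow and always contains $U_z$.

The change in $h_U$ is bounded pointwise by a function of $r$ that is small in $L^2(J)$. The $L^1\to L^2$ bound in (9) shows that $\mathcal L_0$ changes by an operator of small norm on $L^2_\alpha$. Condition (11) persists because $\mathcal G_\alpha$ has a bounded kernel. Changes of $c$ are small bounded perturbations of $\mathcal L_0/c$, so (S3) persists uniformly on compact intervals. ∎

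We now produce regular solitons. Fix $r_1\in J$, put $p=1_{(1,r_1)}$, and let $B_\mu=p\mathcal G_\mu p$ act on $L^2(1,r_1)$. The top eigenvalue $c_0$ of $B_0$ is simple, with a positive normalized eigenfunction $e$. Extend $e$ to $J$ by $c_0e=\mathcal G_0pe$. Put
$$\Pi f=e\int_Jpef,\qquad\gamma=\sum_j\kappa_j^{-4}\Big(\int_Jpe\psi_j\Big)^2,\qquad\beta_0=c_0\int_Jpe^3.$$
The function $Y(Z)=\frac3{2\beta_0}\operatorname{sech}^2\frac{Z}{2\sqrt\gamma}$ solves $Y-\gamma Y''=\beta_0Y^2$.

We use the following theorem of Pego and Weinstein [11], restated in [16, Proposition 2.1], after rescaling. Let $\alpha_0=1/(2\sqrt\gamma)$. On $L^2_{\alpha_0}(\mathbb R)$, the operator
$$\mathcal A=\partial_Z(1-\gamma\partial_Z^2-2\beta_0Y)$$
has no spectrum in the closed right half plane except the isolated eigenvalue $0$, whose algebraic multiplicity is two.

**Lemma 6.** *Let $\tilde H(u)=p(u+u^2)$, so that $\bar h=p$ and $h_U=p(1+2U)$. For $c=c_0+\eta^2$ with $\eta>0$ small, there is a branch of regular solitons $U_c=\eta^2W_\eta(r,\eta z)$. As $\eta\to0$, $W_\eta\to eY$ in $X$.*

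*Proof.* Let $M(\lambda,\mu)=(c-\lambda/\mu-\mathcal G_\mu p)^{-1}\mathcal G_\mu p$. The Appendix proves that

$$\eta^2M(\eta^3\Lambda,\eta m)\longrightarrow\frac{c_0\Pi}{1-\gamma m^2-\Lambda/m}\tag{15}$$

uniformly in each of two regimes:

- $\Lambda=0$ and $m\in i\mathbb R$, as operators from $L^2(J)$ to $H^1(J)$;
- $\operatorname{Re}\Lambda\ge-\alpha_0/4$ and $\operatorname{Re}m=-\alpha_0$, as operators on $L^2(1,r_1)$.

*Existence and (S1).* Equation (14) is $W=\eta^2M(0,\eta\partial_Z)W^2$. Its limit has the solution $eY$. The derivative of the limit equation there is the identity minus a compact operator, with kernel spanned by the odd function $eY'$. The implicit function theorem on even functions gives $W_\eta$, continuous in $\eta$. Property (S1) follows as in Lemma 5, since $(c-\mathcal Gp)^{-1}=c^{-1}(1+M)$ is bounded.

*(S2).* Write $\partial_cU_c=\dot W(r,\eta z)$. Differentiating (14) gives
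$$\dot W=2\eta^2M(W\dot W)-c^{-1}\eta^2(1+M)W.$$
Hence $\dot W\to e\dot Y$, where $\dot Y$ is the even solution of $(1-\gamma\partial_Z^2-2\beta_0Y)\dot Y=-Y$. This solution is $\dot Y=Y+ZY'/2$. Therefore
$$\frac{dE}{dc}=\int p(U_c+U_c^2)\,\partial_cU_c=\eta\Big(\frac34\int_{\mathbb R}Y^2+o(1)\Big)>0.$$

*(S3).* Take $\alpha=\eta\alpha_0$. Condition (11) is verified in the Appendix. The operator $\mathcal L_0$ is triangular with respect to the regions $r<r_1$ and $r>r_1$. Its outer block is $c\partial_z$, with spectrum on $\operatorname{Re}\lambda=-c\alpha$. For the inner block,
$$\lambda-\mathcal L_0=\big(\lambda-\partial_z(c-B)\big)\big(1-2M(\lambda,\partial_z)U_c\big).$$
For fixed $\eta$, the first factor has a uniformly bounded inverse on $\operatorname{Re}\lambda\ge-\eta^3\alpha_0/4$, by (A2). In scaled variables the second factor is $1-\mathcal K_\eta(\Lambda)$, with $\mathcal K_\eta$ compact and analytic.

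By (15), $\mathcal K_\eta\to\mathcal K_0$ in norm, uniformly in $\Lambda$. The range of $\mathcal K_0$ lies in $e\otimes L^2_{\alpha_0}$, and on this subspace
$$1-\mathcal K_0(\Lambda)=(\Lambda-\partial_Z+\gamma\partial_Z^3)^{-1}(\Lambda-\mathcal A).$$
Also $\|\mathcal K_0(\Lambda)\|\to0$ as $|\Lambda|\to\infty$. For a small fixed $\rho_0$, the Pego–Weinstein theorem therefore bounds $(1-\mathcal K_0)^{-1}$ uniformly on $\Gamma_{\rho_0}$. The same then holds for $(1-\mathcal K_\eta)^{-1}$.

By the operator Rouché theorem [17], the total multiplicity of an analytic family of the form identity minus compact, inside a circle on which it is invertible, is unchanged by sufficiently small analytic perturbations. That multiplicity is two. This proves (S3) with $\rho=\eta^3\rho_0$. ∎

### H. Selection and stability of the pulse

Let $\phi_0$ again be the smooth resting state. In the moving frame, (7) is
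$$u_t=\mathcal N(u):=cu_z-\partial_z\mathcal G\tilde H(u)-\epsilon\tilde A(u).$$
Since $\partial_z\mathcal G$ is skew, every $u$ with $u,u_z\in X$ satisfies the balance law

$$E'(u)\,\mathcal N(u)=\epsilon\mathcal F(u),\qquad\mathcal F(u)=-\int\tilde H(u)\tilde A(u).\tag{16}$$

**Proposition 7.** *Let $U=U_{c_*}$ be a regular soliton, and let $f(c)=\mathcal F(U_c)$ satisfy $f(c_*)=0$ and $f'(c_*)<0$. For all small $\epsilon>0$, equation (7) has a traveling pulse $u_\epsilon\in X$ of speed $c_\epsilon$, with $(u_\epsilon,c_\epsilon)\to(U,c_*)$ as $\epsilon\to0$. Statements (ii) and (iii) of Theorem 2 hold for it.*

*Proof.* **Step 1: existence.** Choose a real $\chi\in C_c^\infty(\Omega)$ with $\int\chi U_z\ne0$ and $\int\chi\,\partial_z\tilde H(U)\ne0$. The function $\partial_z\tilde H(U)=h_UU_z$ annihilates the range of $c_*-\mathcal Gh_U$. By (S1), $\chi$ spans a complement of that range.

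We first solve $\mathcal N(u)=\tau\chi_z$ for $(u,\tau)$, subject to $\int\chi(u-U_c)=0$. Put $N_H=\tilde H-\bar hu$ and $N_A=\tilde A-\bar au$. By (12), the equation is

$$u=(1-\mathcal D_0)T^{-1}\big(\mathcal GN_H(u)+\tau\chi\big)-\epsilon\mathcal R_0N_A(u).\tag{17}$$

Each remainder is $u$ times an element of $X$, so $N_H$ and $N_A$ map $X$ smoothly into $X_1$. By Lemma 3(b), the terms containing $\mathcal D_0$ or $\epsilon\mathcal R_0$ are $O(\sqrt\epsilon)$ in $C^1$ on bounded sets, uniformly for $c$ near $c_*$.

Without these terms, (17) says $cu-\mathcal G\tilde H(u)=\tau\chi$. Together with the constraint, this has the nondegenerate solution $(U_c,0)$. The contraction principle gives solutions $(u,\tau)$ of (17), continuous in $c$, that tend uniformly to $(U_c,0)$ as $\epsilon\to0$. They have $u_z\in X$, because $u$ lies in the range of $\mathcal R_0$.

By (16), $\tau\int\tilde H(u)\chi_z=\epsilon\mathcal F(u)$, and the integral on the left is nonzero. Since $f$ changes sign at $c_*$, there are speeds $c_\epsilon\to c_*$ with $\mathcal F(u)=0$. At these speeds $\tau=0$, and we have a pulse $u=u_\epsilon$. Its equation shows that $u_{zz}\in X$.

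**Step 2: reduction to eigenvalues.** Write $h(\phi_0+u)=\bar h+q$ and $a(\phi_0+u)=\bar a+q_a$, with $q,q_a\in X$. The linearization is
$$\mathcal L=\mathcal T-\partial_z\mathcal G(\bar h+q),\qquad\mathcal T=c\partial_z-\epsilon(\bar a+q_a).$$
The semigroup $e^{t\mathcal T}$ is a translation followed by multiplication by $\exp\big(-\epsilon\int_0^t(\bar a+q_a)(r,z+cs)\,ds\big)$. Its norm on $X$ is at most $C(1+t)^2e^{-\epsilon t\inf a}$. For $\operatorname{Re}\lambda\ge0$ we may therefore form

$$(\lambda-\mathcal T)^{-1}(\lambda-\mathcal L)=1+(\lambda-\mathcal T)^{-1}\partial_z\mathcal G(\bar h+q).\tag{18}$$

With $q=q_a=0$, this operator is invertible by Lemma 3. By the resolvent identity and (K), restoring $q$ and $q_a$ changes it by a compact operator.

Moreover, (18) tends to the identity in norm as $|\lambda|\to\infty$. Indeed, $\partial_z\mathcal G$ is a norm limit of band limited operators. These map $X$ boundedly into the domain of $\mathcal T$, on which $(\lambda-\mathcal T)^{-1}=O(1/|\lambda|)$.

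By the analytic Fredholm theorem, the spectrum of $\mathcal L$ on $X$ in $\operatorname{Re}\lambda\ge0$ consists of finitely many isolated eigenvalues of finite multiplicity. The resolvent is bounded there for large $|\lambda|$. Let $\mathcal E$ be the corresponding spectral subspace. It contains $u_z$.

**Step 3: $\dim\mathcal E\le2$.** If $(\lambda-\mathcal L)v=g$, then $v=\mathcal R_\lambda(g-\partial_z\mathcal Gqv-\epsilon q_av)$. Lemma 4, applied along Jordan chains, gives $\mathcal E\subset L^2_\alpha$.

Apply Lemma 4 also, with $B_1=T^{-1}\mathcal G$, to (14) and its derivatives in $z$ and $c$. This shows that $U$, $U_z$ and $\partial_cU$ lie in $L^2_\alpha$. Since $\mathcal L_0U_z=0$ and $\mathcal L_0\partial_cU=-U_z$, both eigenvalues of $\mathcal L_0$ in the disc of (S3) are zero.

Now $(c_*/c_\epsilon)\mathcal L-\mathcal L_0\to0$ in operator norm on $L^2_\alpha$. By (S3), $\dim\mathcal E\le2$ for small $\epsilon$, and the eigenvalues on $\mathcal E$ tend to zero.

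**Step 4: $\dim\mathcal E=1$.** Suppose that $\dim\mathcal E=2$ along a sequence $\epsilon\to0$. Choose a real $w\in\mathcal E$ with $\|w\|_X=1$ and $\int\chi w=0$. It is independent of $u_z$, so
$$\mathcal Lw=\lambda w+\tau u_z$$
with $\tau$ real and $0\le\lambda\to0$. By (12),
$$w=(1-\mathcal D_\lambda)T^{-1}(\mathcal Gqw+\tau u)-\epsilon\mathcal R_\lambda q_aw.$$
Lemma 3(b) turns this into
$$w=T^{-1}\mathcal Gqw+\tau\big(T^{-1}U+o(1)\big)+o(1).$$
Hence $\tau$ is bounded. By (K), a subsequence of $(w,\tau)$ converges in $X\times\mathbb R$ to a limit $(w_0,\tau_0)$ with $(c_*-\mathcal Gh_U)w_0=\tau_0U$.

By (S1), $w_0=-\tau_0\partial_cU+sU_z$ for some $s$. The conditions $\|w_0\|_X=1$ and $\int\chi w_0=0$ force $\tau_0\ne0$.

Differentiate (16) at the pulse in the direction $w$. Since $\mathcal N(u)=0$ and $E'(u)u_z=0$, we obtain $\lambda E'(u)w=\epsilon\mathcal F'(u)w$. Both functionals are translation invariant, so
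$$\frac\lambda\epsilon\longrightarrow\frac{f'(c_*)}{dE(U_c)/dc\,|_{c_*}}<0.$$
This contradicts $\lambda\ge0$.

**Step 5: nonlinear stability.** The Gearhart–Prüss theorem [18] states that a strongly continuous semigroup on a Hilbert space decays exponentially if its generator has a uniformly bounded resolvent on $\operatorname{Re}\lambda\ge0$. It applies to $\mathcal L$ on the spectral complement of $u_z$. Let $\mathcal P$ be the spectral projection onto $u_z$, and choose $t_0$ with $\|e^{t_0\mathcal L}(1-\mathcal P)\|\le1/4$.

The time $t_0$ map $\Phi$ in the moving frame is smooth near $u$ and commutes with translations. If $v$ is small and $\mathcal Pv=su_z$, then
$$\Phi(u+v)=u(\cdot,\cdot+s)+e^{t_0\mathcal L}(1-\mathcal P)v+O(\|v\|_X^2).$$
Each step therefore halves the distance to a translate of $u$, at the cost of a shift $O(\|v\|_X)$. Iteration gives (iii). The same argument for $\mathcal L^\infty$, using Lemma 3(a) and no shifts, gives (ii). ∎

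### I. Construction of the conductivity

It remains to satisfy the hypotheses of Proposition 7 with $A$ increasing. If $H$ were also increasing, $\mathcal F$ would be negative on every soliton. We make $H$ slightly non-monotone at voltages above $1$, which the pulse reaches and the resting state does not. We also make $A$ very large at these voltages. The solitons feel only $H$ there, while the balance law feels the product.

*Proof of Theorem 2.* The parameters are fixed in the order in which they appear.

**The solitons.** In Lemma 6, take the interval $[c_-,c_+]=[c_0+\eta^2,\,c_0+\tfrac32\eta^2]$ with $\eta$ small. Divide the solitons by the number $\beta=O(\eta^2)$ that makes $\max_c\|U_c\|_\infty=1/5$. They are then regular solitons for $\tilde H=p(u+\beta u^2)$.

Let $r_*$ be a maximum point of $e$. In the open model $r_*=1$, because $e'(1)=0$ and $(re')'\le0$. For small $\eta$, the asymptotics of Lemma 6 give

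$$\|U_c\|_\infty<\tfrac14,\qquad U_c(r_*,0)>\tfrac18\qquad(c_-\le c\le c_+),\tag{19}$$

and also $0<\max_{r\ge r_1}U_{c_-}<\max_{r\ge r_1}U_{c_+}$.

Choose a smooth $H_0$ with $H_0'\ge0$ supported in $[1/4,3/4]$, and with $H_0(\tfrac12+u)=u+\beta u^2$ for $|u|\le0.22$. Let $\phi_*=1/2$ for $r<r_1$ and $\phi_*=1$ for $r>r_1$. Our solitons are regular for the pair $(\phi_*,H_0)$.

**The resting state.** Choose a smooth $\phi_0$, close to $\phi_*$ in $L^2(J)$, with $\phi_0(1)=0$, $\phi_0(R)=1$ and $\phi_0'>0$. Take it proportional to $\ln r$ wherever $\phi_0\le1/4$.

Define $A_0$ on $[0,1]$ by $A_0(\phi_0(r))=\ln r$. Extend it linearly to negative arguments, and smoothly above $1$ with derivative between positive constants. Then $\phi_0$ is the resting state of (6) for every $A$ that equals $A_0$ on $[0,1]$.

By Lemma 5 the branch persists, and (19) still holds. Write $\phi_c=\phi_0+U_c$. As $\phi_0\to\phi_*$, monotonicity makes the convergence locally uniform on $J\setminus\{r_1\}$. Hence $\max\phi_c-\max_{r\ge r_1}U_c\to1$. We may therefore fix $\phi_0$ so that

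$$1<\max\phi_{c_-}<\max\phi_{c_+}.\tag{20}$$

**The gain.** The loss $L(c)=\int\tilde H_0(U_c)\tilde A_0(U_c)$ is positive, because both functions are monotone and $\tilde H_0(U_c)\not\equiv0$.

Let $F\in C_c^\infty(1,\infty)$ be the sum of a negative bump supported below $\max\phi_{c_-}$ and a positive bump supported between the two maxima in (20). If the positive bump is large enough, the $C^1$ function
$$g(c)=-\frac1{L(c)}\int F(\phi_c)$$
satisfies $g(c_-)>0>g(c_+)$. The mean value theorem, applied up to the first zero of $g$, gives an interior point $c_1$ with $g(c_1)>0$ and $g'(c_1)<0$.

Multiply $F$ by a positive constant so that $g(c_1)=1$. Then $f_0=L\,(g-1)$ satisfies $f_0(c_1)=0$ and $f_0'(c_1)<0$.

**The law.** Choose a smooth nondecreasing $A_1$ that equals $0$ on $(-\infty,1]$ and equals $1$ on $[\min\operatorname{supp}F,\infty)$. For small $\nu>0$, set

$$H=H_0+\nu F,\qquad A=A_0+\nu^{-1}A_1.\tag{21}$$

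The functions $\phi_0$, $\bar a$ and $\bar h$ are unchanged, and $A'\ge A_0'$. By Lemma 5 there is a regular branch $U_{c,\nu}$ satisfying (19), and it tends to $U_c$ in $C^1$ as $\nu\to0$.

Put $\phi=\phi_0+U_{c,\nu}$. Wherever $A_1(\phi)\ne0$, we have $\phi>1$, and hence $\phi_0>3/4$ by (19). At such points $\tilde H_0=0$. The term of order $\nu^{-1}$ in $\mathcal F$ thus vanishes identically. Since $A_1F=F$,
$$\mathcal F(U_{c,\nu})=-\int\Big[\tilde H_0\tilde A_0+F(\phi)+\nu F(\phi)\tilde A_0\Big].$$
This converges to $f_0$ in $C^1[c_-,c_+]$. For a small fixed $\nu$, it has a zero with negative derivative.

Proposition 7 now gives a stable pulse $u_*$ and a stable resting state for all small $\epsilon$. The strict bounds (19) pass to $u_*$. In particular, all solutions in (ii) and (iii) satisfy $|u|<1/4$ if $\delta$ is small, which justifies the reduction of the open model to (7).

Finally, $\epsilon\tilde A(u_*)=\partial_z\big(cu_*-\mathcal G\tilde H(u_*)\big)$. The improper integral of $\tilde A(u_*)$ along each line $r=\text{const}$ is therefore zero. Since $\tilde A(u_*)$ has the sign of $u_*$, the last claim of (i) follows. ∎

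## III. Conclusion

Gating variables are not logically necessary for an action potential. The charge continuity equation, with an instantaneous and everywhere dissipative conductivity, can ignore small stimuli and carry a pulse that restores its own height and speed. The resting voltage supplies the energy, and charge stored inside the membrane takes the place of the gating variables. In this sense the proposal of [4] can be realized.

The requirements are severe. In the clamped model, a passive membrane of physiological thickness must be nonreciprocal in order to fire. For laws of the form (6), Theorem 1(b) shows that the supremum of the ratio of Hall to Ohmic conductivity must be at least $2\pi/\ln R$. This is about $630$ for a $10$ nm membrane on an axon of radius $1\,\mu$m.

The law (21) is designed for the proof and is not the affine law of [4]. In the open model its conductivity is not small compared with that of the axoplasm, unlike that of a real membrane. We have constructed pulses in one direction only, and have not considered perturbations that depend on the azimuth. Whether a passive reciprocal membrane can fire in the open model remains undecided.

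## Appendix: The long wave limit

We prove (15). Let $b(t)$ be the top eigenvalue of $B_\mu$ at $\mu^2=-t$. By (8), $b$ is decreasing. It is analytic near $0$, with $b(0)=c_0$ and $b'(0)=-\gamma$. Since $\gamma\alpha_0^2=1/4$, for small $\eta$ and $\alpha=\eta\alpha_0$ we have

$$c-b(k^2-\alpha^2)\ge\eta^2/2+\min(k^2,1)/C.\tag{A1}$$

At $k=0$ this is (11).

Consider the second regime, with $\mu=\eta m=ik-\alpha$ and $\lambda=\eta^3\Lambda$. By (10), the Hermitian part of $\lambda-\mu(c-B_\mu)$ is at least $\operatorname{Re}\lambda+\alpha\big(c-b(k^2-\alpha^2)\big)$. Hence

$$\big\|(\lambda-\mu(c-B_\mu))^{-1}\big\|\le\frac{C}{\eta\,(\eta^2+\min(k^2,1))}.\tag{A2}$$

On the inner region, $M=-(\lambda-\mu(c-B_\mu))^{-1}\mu B_\mu$. So (9) and (A2) give $\|\eta^2M\|\le C/|m|$. The proposed limit obeys the same bound, because

$$\operatorname{Re}(\Lambda-m+\gamma m^3)\ge\alpha_0/2+3\gamma\alpha_0(\operatorname{Im}m)^2.\tag{A3}$$

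It therefore suffices to consider bounded $m$. Expand $B_\mu=B_0+\mu^2B'+O(\mu^4)$, where $\langle B'e,e\rangle=\gamma$. Then
$$c-\lambda/\mu-B_\mu=(c_0-B_0)+\eta^2(1-\Lambda/m-m^2B')+O(\eta^4),$$
with an error independent of $\Lambda$. Decompose this operator along $e$ and $e^\perp$.

- The $e^\perp$ block has a uniformly bounded inverse. After multiplication by $-m$, its Hermitian part is at least $\alpha_0$ times the spectral gap of $B_0$, minus $O(\eta^2)$.
- The off-diagonal blocks are $O(\eta^2)$ and do not depend on $\Lambda$.
- The $e$ block is $\eta^2(1-\gamma m^2-\Lambda/m)+O(\eta^4)$. By (A3), the factor in parentheses is bounded away from zero.

The Schur complement formula gives (15) in the second regime.

In the first regime, the operators on $L^2(1,r_1)$ are self-adjoint, and $c-b(k^2)\ge\eta^2+\min(k^2,1)/C$. This gives $\|\eta^2M\|\le C/(1+|m|^2)$, and the same block computation applies with $\Lambda=0$. Finally, the identity $M=c^{-1}\mathcal G_\mu p\,(1+M)$ and (9) upgrade the convergence to operators from $L^2(J)$ to $H^1(J)$. ∎
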